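# Matrix Dictionaries, Bicriteria Learning of Semidefinite Regularizers, and Semi-Supervised Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a dictionary amounts to learning a convex regularizer from data. A budget on the number of features makes this problem nonconvex, while removing the budget makes sparse coding memorize its input. We obtain a global guarantee for *matrix dictionaries*, whose codes are matrices penalized by the trace norm. For any data distribution and any nonnegative, smooth convex loss that is bounded at the origin, we learn a matrix dictionary whose coding cost at normalized penalty $\beta$ is within a factor $\beta^{-\delta}$ of that of any matrix dictionary of order $k$, on all but an $\epsilon$ fraction of new examples. The time is polynomial for each fixed $\delta>0$. The learned dictionary is larger than its competitor, with order $\mathrm{poly}(1/\beta,(4k/\epsilon)^{1/\delta})$, but this bound does not depend on the dimension or the sample size. The competitors include all ordinary dictionaries and the normalized semidefinite regularizers of Soh and Chandrasekaran. The guarantee extends to joint semi-supervised training with any number of views. We also show that no ordinary dictionary of polynomial size can meet it, and that an exponent of order $1/\delta$ is necessary for statistical query algorithms.

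## Introduction

A convex regularizer expresses which signals are considered simple. The $\ell_1$ norm favors short combinations of basis vectors, and the trace norm favors matrices of low rank. When the appropriate notion of simplicity is unknown, one would like to learn it. Sparse coding does so by fitting a linear image of the $\ell_1$ ball. Soh and Chandrasekaran (2019) proposed fitting a linear image of the trace norm ball, which supplies infinitely many atoms and still permits efficient encoding.

The central difficulty is global training. Bach, Mairal, and Ponce (2008) and Zhang et al. (2011) showed that dictionary learning becomes convex when the number of features is unrestricted. They also identified two obstacles. With an $\ell_1$ penalty, an optimal dictionary simply stores the normalized data. With penalties that reward both sparsity and the sharing of features, the induced norm need not be efficiently computable.

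Much later work assumes a generative model and recovers a planted dictionary (Spielman, Wang, and Wright 2012; Barak, Kelner, and Steurer 2015; Awasthi and Vijayaraghavan 2018). Less is known for arbitrary data. Bhaskara and Tai (2019) compete with $s$-sparse codes of bounded norm by using codes of sparsity about $s^2$. Hazan and Ma (2016) use sum-of-squares relaxations to obtain a compression scheme whose overhead is a small power of the dictionary size. Both compete only with finite dictionaries. For semidefinite regularizers, the guarantee of Soh and Chandrasekaran (2019) is local convergence near a planted solution, and we know of no earlier global guarantee.

In this paper we give such a guarantee, in bicriteria form: the learned regularizer is polynomially larger than the competitor and is used with a slightly smaller penalty. We assume a smooth convex loss, but no incoherence, identifiability or generative model. The guarantee holds out of sample and against all competitors at once.

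The main idea is to change the subproblem that generates features. Finding a vector $\mathbf b$ that maximizes a high moment $E(\mathbf b'\mathbf r)^{2d}$ of the residual is NP-hard already for $d=2$ (Barak et al. 2012). We replace the entries of $\mathbf b$ by matrices that need not commute. On a finite sample, the resulting problem is *exactly* a semidefinite program, of size polynomial even in $d$. Its solution is itself a matrix dictionary, so it needs no rounding, and it can be compressed to a size independent of the data.

For sparse coding, the method gives codes with about $s^{1+\delta}$ atoms at fixed accuracy and coefficient norm. These atoms come from a continuous family of small Gaussian width. We do not obtain the same sparsity with a finite list of atoms.

## Preliminaries: Matrix Dictionaries and Coding Costs

A prime denotes transposition, and $\|\mathbf x\|$ is the Euclidean norm. We write $\|X\|_{sp}$, $\|X\|_{tr}$ and $\|X\|_F$ for the spectral, trace and Frobenius norms, and $\|X\|_{p,1}$ for the sum of the $p$-norms of the rows.

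Partition the coordinates $\{1,\dots,n\}$ into *views* $I_v$, with radii $\gamma_v>0$ such that $\sum_v\gamma_v^2=1$. Basis vectors are constrained to

$$\mathcal B=\{\mathbf b:\|\mathbf b_{I_v}\|\le\gamma_v\text{ for all }v\}.$$

With one view, $\mathcal B$ is the unit ball. An *ordinary dictionary* is a matrix with columns in $\mathcal B$.

A *matrix dictionary* is a tuple $V=(V_1,\dots,V_n)$ of real matrices of a common shape such that, for every view,

$$\sum_{a\in I_v}V_aV_a'\preceq\gamma_v^2I,\qquad\sum_{a\in I_v}V_a'V_a\preceq\gamma_v^2I.\tag{1}$$

Its *order* is the larger dimension of that shape. A code $\Phi$ is a matrix of the same shape, and it reconstructs the vector $V[\Phi]$ with entries $\mathrm{tr}(V_a'\Phi)$. The adjoint map is $V(\mathbf r)=\sum_ar_aV_a$, so that $\mathbf r'V[\Phi]=\mathrm{tr}(V(\mathbf r)'\Phi)$. The *atoms* of $V$ are the vectors $V[\mathbf u\mathbf w']$ for unit $\mathbf u,\mathbf w$. By the singular value decomposition, $V[\Phi]$ is a nonnegative combination of atoms with total weight $\|\Phi\|_{tr}$.

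This definition contains three familiar models.

- An ordinary dictionary $B$ with $k$ columns corresponds to $V_a=\mathrm{diag}(B_{a:})$, of order $k$. Only the diagonal of $\Phi$ affects the reconstruction, and the trace norm penalty reduces to the $\ell_1$ penalty.
- With one view, a subspace with orthonormal basis $U\in\mathbb R^{n\times g}$ corresponds to $V_a=U_{a:}'/\sqrt g$. Direct sums of these give group sparse coding.
- Soh and Chandrasekaran (2019) normalize their $q\times q$ matrices so that both sums in (1) equal $qI$. Dividing by $\sqrt q$ gives a matrix dictionary with one view.

**Lemma 1** *Let $V$ and $W$ be matrix dictionaries, with $V$ of order $N$.*

*(a) The atoms of $V$ lie in $\mathcal B$, and $\|V(\mathbf r)\|_{sp}\le\|\mathbf r\|$.*

*(b) The transposed tuple $V'$ and the block diagonal tuple $V\oplus W$ are matrix dictionaries.*

*(c) If $\mathbf g$ has independent standard Gaussian entries, or independent uniform signs, then $E\|V(\mathbf g)\|_{sp}\le\sqrt{2\log 2N}$ and $\Pr(\|V(\mathbf g)\|_{sp}\ge t)\le2Ne^{-t^2/2}$.*

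*Proof:* For (a), note that $\sum_{a\in I_v}(\mathbf u'V_a\mathbf w)^2\le\sum_{a\in I_v}\|V_a\mathbf w\|^2\le\gamma_v^2$, and that $\|V(\mathbf r)\|_{sp}$ is the largest inner product of $\mathbf r$ with an atom. Part (b) follows from (1). Part (c) is the bound for matrix Gaussian and Rademacher series (Tropp 2015, Theorem 4.1.1), whose variance parameter is at most 1 by (1). ■

Thus the infinitely many atoms of $V$ obey the same Gaussian width bound as $N$ unit vectors.

Each example $z$ defines a loss $\ell(\cdot;z)$ on $\mathbb R^n$. We call the loss *admissible* if it is nonnegative and convex, has a 1-Lipschitz gradient, and satisfies $\ell(\mathbf 0;z)\le1/2$. An example is the squared loss $\frac12\|\hat{\mathbf x}-\mathbf x\|^2$ with $\|\mathbf x\|\le1$. Other constants are handled by rescaling, as in Proposition 4. The *coding cost* is

$$F_\alpha(V;z)=\min_\Phi\ \ell(V[\Phi];z)+\alpha\|\Phi\|_{tr}.\tag{2}$$

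If $\Phi$ is a minimizer, the *residual* is $\mathbf r=-\nabla\ell(V[\Phi];z)$. It does not depend on the minimizer chosen (see the appendix).

**Lemma 2** *For an admissible loss, $\|\mathbf r\|\le1$. Moreover, for every $\mathbf y\in\mathbb R^n$ and every matrix dictionary $W$,*

$$F_\alpha(V;z)\le\ell(\mathbf y;z)+\mathbf r'\mathbf y,\tag{3}$$

$$F_\alpha(V\oplus W;z)\le F_\alpha(V;z)-\tfrac12\big(\|W(\mathbf r)\|_{sp}-\alpha\big)_+^2.\tag{4}$$

*Proof:* Write $\hat{\mathbf x}=V[\Phi]$ and suppress $z$. Smoothness gives $0\le\ell(\hat{\mathbf x}+\mathbf r)\le\ell(\hat{\mathbf x})-\frac12\|\mathbf r\|^2$. Since $\ell(\hat{\mathbf x})\le\ell(\mathbf 0)\le\frac12$, we obtain $\|\mathbf r\|\le1$.

Optimality under rescaling of $\Phi$ gives $\mathbf r'\hat{\mathbf x}=\alpha\|\Phi\|_{tr}$. Substituting this into the convexity inequality $\ell(\mathbf y)\ge\ell(\hat{\mathbf x})-\mathbf r'(\mathbf y-\hat{\mathbf x})$ proves (3).

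For (4), choose an atom $\mathbf b$ of $W$ with $\mathbf r'\mathbf b=\|W(\mathbf r)\|_{sp}$. Adding it with weight $t\ge0$ changes the objective by at most $-t\,\mathbf r'\mathbf b+t^2/2+\alpha t$. Now minimize over $t$. ■

Running times count arithmetic operations, eigendecompositions and gradient evaluations, and suppress a polynomial in $\log(2/\min_v\gamma_v)$. The appendix shows that approximate solutions of the convex subproblems suffice.

## Unsupervised Regularizer Learning

Suppose examples are drawn independently from an unknown distribution $\mathcal D$, and the loss is admissible. The budgeted training problem is to minimize $E\,F_\beta(B;z)$ over matrix dictionaries $B$ of order $k$. We will compete with each such $B$ example by example. We first state the consequences for particular models, and then prove the general result.

**Semidefinite Regularizers** Reducing the penalty from $\beta$ to $\beta^{1+\delta}$ is enough to make a global guarantee possible.

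**Proposition 1 (Bicriteria regularizer learning)** *Let $0<\beta\le\frac12$, $0<\delta\le1$, $0<\epsilon<1$ and $\alpha=\beta^{1+\delta}$. With time and sample size $\mathrm{poly}(n,1/\beta,(4k/\epsilon)^{1/\delta})$, one can learn a matrix dictionary $V$ of order $\mathrm{poly}(1/\beta,(4k/\epsilon)^{1/\delta})$ with the following property, with probability at least $0.99$. For every matrix dictionary $B$ of order at most $k$,*

$$\Pr_{z\sim\mathcal D}\big(F_\alpha(V;z)\le F_\beta(B;z)\big)\ge1-\epsilon.\tag{5}$$

*On the same examples, $F_\beta(V;z)\le\beta^{-\delta}F_\beta(B;z)$.*

*Proof:* Apply Theorem 1 below with $d=\lceil\log(4k/\epsilon)/(2\delta\log(1/\beta))\rceil$. Then $4k(\alpha/\beta)^{2d}\le\epsilon$ and $\alpha^{-d}\le\beta^{-2}(4k/\epsilon)^{1/\delta}$. Finally, $F_\beta\le(\beta/\alpha)F_\alpha$ because the loss is nonnegative. ■

The degrees of these polynomials are absolute constants, so $\delta$ may depend on the other parameters. Choosing $\beta^{-\delta}=1+\epsilon$ gives the factor $1+\epsilon$ in time $\mathrm{poly}(n)\,(4k/\epsilon)^{O(\log(1/\beta)/\epsilon)}$. The guarantee also survives when most of the data are outliers.

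**Corollary 1 (Robust regularizer learning)** *Suppose $\mathcal D=\rho\mathcal D_0+(1-\rho)\mathcal D_1$, with $\rho>0$ and $\mathcal D_1$ arbitrary. Running Proposition 1 with $\rho\epsilon$ in place of $\epsilon$ gives (5) under $\mathcal D_0$.*

*Proof:* An event of $\mathcal D$-probability at most $\rho\epsilon$ has $\mathcal D_0$-probability at most $\epsilon$. ■

**Sparse Coding** Against an ordinary dictionary, the bound on the trace norm yields a bound on the number of atoms used.

**Proposition 2 (Nearly linear sparsity)** *Let $\mathcal D$ be supported on the unit ball, and let $R\ge1$ and $\epsilon\le\frac12$. Run Proposition 1 with the squared loss and $\beta=\epsilon/R$, and suppose it succeeds. From $\mathbf x$ one can compute, in polynomial time, a combination $\tilde{\mathbf x}$ of at most*

$$t=\big\lceil(R/\epsilon)^{2+2\delta}/\epsilon\big\rceil$$

*atoms of $V$. For every ordinary dictionary $B$ with $k$ columns, with probability at least $1-\epsilon$ over $\mathbf x$,*

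$$\|\mathbf x-\tilde{\mathbf x}\|^2\le\min_{\|\boldsymbol\phi\|_1\le R}\|\mathbf x-B\boldsymbol\phi\|^2+3\epsilon.$$

*Proof:* Let $\Phi$ solve (2). By (5), $\hat{\mathbf x}=V[\Phi]$ satisfies the inequality with $2\epsilon$ in place of $3\epsilon$. It is a combination of atoms with total weight $\|\Phi\|_{tr}\le1/(2\alpha)$.

Following Maurey's argument (Pisier 1981), sample $t$ of these atoms independently in proportion to their weights, and multiply their average by $\|\Phi\|_{tr}$. The result has mean $\hat{\mathbf x}$, so the expected squared error increases by at most $1/(4\alpha^2t)\le\epsilon$. The method of conditional expectations makes the selection deterministic. ■

For $s$-sparse codes with $\|\boldsymbol\phi\|^2\le\Lambda$, one can take $R^2=s\Lambda$, which gives about $(s\Lambda/\epsilon^2)^{1+\delta}/\epsilon$ atoms. Bhaskara and Tai (2019) obtain $O((s\Lambda/\epsilon^2)^2)$, with the advantage that their output is an ordinary dictionary.

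Although the atoms form a continuum, the representation can be stored briefly. The $M^*$ bound (Vershynin 2018, §9.4) states that a bounded set of Gaussian width $w$ meets the kernel of an $M\times n$ Gaussian matrix in a set of expected diameter $O(w/\sqrt M)$. By Lemma 1(c), with probability $0.99$, a sketch of $O(\alpha^{-2}\epsilon^{-2}\log 2N)$ measurements therefore determines every reconstruction $\hat{\mathbf x}$ to within $\epsilon$. This length is logarithmic in $k$.

We can also compete with the convex programs of Zhang et al. (2011), which place no bound on the number of features.

**Proposition 3 (Unrestricted competitors)** *Let $0<\alpha\le\frac12$, let $d\ge1$ be an integer, and put $p=2d/(2d-1)$. Given $z_1,\dots,z_m$, one can compute, in time $\mathrm{poly}(n,m,\alpha^{-d})$, a matrix dictionary $V$ of order $\alpha^{-O(d)}$ such that*

$$\sum_iF_\alpha(V;z_i)\le\inf_{k,\ B\in\mathcal B^k,\ \Phi}\ \sum_i\ell(B\Phi_{:i};z_i)+\alpha(4m)^{\frac1{2d}}\|\Phi\|_{p,1}.$$

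*Proof:* Apply Theorem 1 to the empirical distribution, computing expectations exactly. Each $\mathbf b\in\mathcal B$ is a matrix dictionary of order one, so (6) gives $\sum_i(\mathbf b'\mathbf r_i)^{2d}\le4m\alpha^{2d}$. Sum (3) with $\mathbf y=B\Phi_{:i}$, and apply Hölder's inequality to each row of $\Phi$. ■

**General Formulation** The preceding propositions use a single algorithm. It is given neither $k$ nor $\beta$.

**Theorem 1** *Let $0<\alpha\le\frac12$ and let $d\ge1$ be an integer. For any distribution and any admissible loss, an algorithm with time and sample size $\mathrm{poly}(n,\alpha^{-d})$ returns a matrix dictionary $V$ of order at most $104\,d^5\alpha^{-8d}$. With probability at least $0.99$, the following hold for all $k$, all matrix dictionaries $B$ of order $k$, and all $\beta>0$:*

$$E\,\|B(\mathbf r)\|_{sp}^{2d}\le4k\alpha^{2d},\tag{6}$$

$$\Pr\big(F_\alpha(V;z)>F_\beta(B;z)\big)\le4k(\alpha/\beta)^{2d}.\tag{7}$$

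*Here $z$ is a fresh example and $\mathbf r$ is its residual under $V$ at penalty $\alpha$.*

The outer loop is column generation, as in Bradley and Bagnell (2009) and Zhang et al. (2011), and its progress measure resembles that of Bhaskara and Tai (2019). Hazan and Ma (2016) also relax sparse coding through norms of high order. The new ingredient is the subproblem that generates features.

A *chain* consists of a unit vector $\boldsymbol\xi$ and matrix dictionaries $W^1,\dots,W^d$ with compatible shapes. Its *score* on a random vector $\mathbf r$ is

$$E\,\|W^d(\mathbf r)\cdots W^1(\mathbf r)\boldsymbol\xi\|^2.\tag{8}$$

Let $\mu_d$ be the supremum of the score over chains of all orders. Taking every layer to be the same $\mathbf b\in\mathcal B$ gives the moment $E(\mathbf b'\mathbf r)^{2d}$.

**Theorem 2** *Let $\|\mathbf r\|\le1$ almost surely, let $0<\eta,\zeta<1$, and put $h=\lceil(5d/\eta)^2\rceil$. From samples of $\mathbf r$, in time $\mathrm{poly}(n,d,1/\eta,1/\zeta)$, one can compute a number $\hat\mu$ and a chain whose layers have order at most $h$. With probability at least $1-\zeta$, the chain has score at least $\hat\mu-\eta$, and $\mu_d\le\hat\mu+\eta$.*

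*Proof of Theorem 1:* Put $\eta=\alpha^{2d}$ and $\zeta=\eta^2/(500d^2)$. Begin with the empty dictionary, whose only reconstruction is $\mathbf 0$, and repeat these steps.

1. Apply Theorem 2 to the residuals of fresh examples under the current $V$.
2. If $\hat\mu\le3\eta$, return $V$.
3. Otherwise, put $W=W^1\oplus\cdots\oplus W^d$ and replace $V$ by $V\oplus W$.

Suppose every call to Theorem 2 succeeds. In step 3 the chain has score at least $2\eta$. The variable $T=\|W(\mathbf r)\|_{sp}=\max_j\|W^j(\mathbf r)\|_{sp}$ therefore satisfies $E\,T^{2d}\ge2\eta$. Since $0\le T\le1$,

$$T^{2d}\le\eta+2d\,(T-\alpha)_+,$$

and hence $E(T-\alpha)_+\ge\eta/(2d)$. By (4) and Jensen's inequality, step 3 decreases $E\,F_\alpha(V;z)$ by at least $\eta^2/(8d^2)$.

This expectation lies in $[0,\frac12]$, so step 3 occurs at most $4d^2/\eta^2$ times. We impose that limit on every run. There are then at most $5d^2/\eta^2$ calls, which all succeed with probability at least $0.99$. The final order is at most $4d^3h/\eta^2\le104\,d^5\eta^{-4}$.

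At termination, $\mu_d\le4\eta$. Given $B$ of order $k$, consider the chain with layers $B,B',B,\dots$. The product of its layers at $\mathbf r$ has squared Frobenius norm $\sum_i\sigma_i(B(\mathbf r))^{2d}$. Summing (8) over the at most $k$ standard basis vectors $\boldsymbol\xi$ gives

$$E\sum_i\sigma_i(B(\mathbf r))^{2d}\le k\mu_d\le4k\alpha^{2d},$$

which proves (6).

If $\|B(\mathbf r)\|_{sp}\le\beta$, then $\mathbf r'B[\Phi]\le\beta\|\Phi\|_{tr}$ for all $\Phi$. In that case (3) gives $F_\alpha(V;z)\le F_\beta(B;z)$. Markov's inequality and (6) now give (7). ■

**Computational Method** It remains to prove Theorem 2. The vector in (8) is a linear function of $\mathbf r^{\otimes d}$, which has $n^d$ entries. We first compress this tensor one factor at a time. Iterated projection is familiar from tensor trains (Oseledets 2011), and was used for moment estimation by Liu and Li (2022) and Diakonikolas and Kane (2024). Our moments need not have low rank, so the error will be controlled by (1) instead.

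Set $\mathbf y_0=1$. For $j=1,\dots,d$, define

$$\mathbf u_j=\mathbf r\otimes\mathbf y_{j-1},\qquad C_j=E\,\mathbf u_j\mathbf u_j',\qquad\mathbf y_j=P_j'\mathbf u_j.$$

The columns of $P_j$ are the leading $h$ orthonormal eigenvectors of an estimate $\hat C_j$, or all its eigenvectors if there are fewer than $h$. The vectors $\mathbf u_j$ and $\mathbf y_j$ have norm at most one.

We form $\hat C_j$ by averaging $\mathbf u_j\mathbf u_j'$ over $m=\lceil4dh^2/\zeta\rceil$ fresh samples. Conditionally on the earlier layers, $E\|\hat C_j-C_j\|_F^2\le1/m$. Thus, with probability at least $1-\zeta$, all $d$ errors are at most $1/(2h)$. We will only use

$$\|\hat C_j-C_j\|_{sp}\le1/h.\tag{9}$$

Since $\mathrm{tr}\,C_j\le1$, the $(h+1)$st eigenvalue of $C_j$, if there is one, is at most $1/h$. Two applications of (9) give

$$(I-P_jP_j')\,C_j\,(I-P_jP_j')\preceq(3/h)I.\tag{10}$$

To any chain, associate the matrices

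$$G_0=\boldsymbol\xi,\qquad H_j=[\,W^j_1G_{j-1},\dots,W^j_nG_{j-1}\,],\qquad G_j=H_jP_j.\tag{11}$$

The next lemma shows that the same projections preserve the scores of all chains, whatever their order.

**Lemma 3** *For every chain, $\|G_j\|_F\le\|H_j\|_F\le1$. Under (9), its score differs from $E\|G_d\mathbf y_d\|^2$ by at most $2d\sqrt{3/h}$.*

*Proof:* Summing the second constraint in (1) over the views gives $\|H_j\|_F\le\|G_{j-1}\|_F$. The first claim follows by induction.

Let $\mathbf w_j=W^j(\mathbf r)\cdots W^1(\mathbf r)\boldsymbol\xi$ and $\mathbf e_j=\mathbf w_j-G_j\mathbf y_j$, so that $\mathbf e_0=\mathbf 0$. Because $H_j\mathbf u_j=W^j(\mathbf r)G_{j-1}\mathbf y_{j-1}$, we have

$$\mathbf e_j=W^j(\mathbf r)\mathbf e_{j-1}+H_j(I-P_jP_j')\mathbf u_j.$$

By (10), the last term has mean squared norm at most $3\|H_j\|_F^2/h\le3/h$. Each $W^j(\mathbf r)$ is a contraction by Lemma 1(a), so $E\|\mathbf e_d\|\le d\sqrt{3/h}$. Both $\mathbf w_d$ and $G_d\mathbf y_d$ have norm at most one. Their squared norms therefore differ by at most $2\|\mathbf e_d\|$. ■

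The compressed score depends on the chain only through $G_d'G_d$. We can describe the attainable Gram matrices exactly. Related descriptions of operator products appear in quantum query complexity (Barnum, Saks, and Szegedy 2003; Gribling and Laurent 2019).

Let $S_j$ be a symmetric variable of the same size as $C_j$, divided into blocks $S_j^{ab}$ for $1\le a,b\le n$. Put $Q_0=1$ and $Q_j=P_j'S_jP_j$. Consider the semidefinite program

$$\max_{S_1,\dots,S_d\succeq0}\ \mathrm{tr}\big(Q_d\,P_d'\hat C_dP_d\big)\tag{12}$$

subject to, for every $j$ and $v$,

$$[S_j^{ab}]_{a,b\in I_v}\preceq\gamma_v^2\,I\otimes Q_{j-1},\qquad\sum_{a\in I_v}S_j^{aa}\preceq\gamma_v^2\,Q_{j-1}.\tag{13}$$

**Lemma 4** *Every chain gives a feasible point of (12)–(13) with $Q_d=G_d'G_d$. Conversely, from any feasible point one can construct a chain with $G_d'G_d=Q_d$ and layers of order at most $h$.*

*Proof:* Given a chain, take $S_j=H_j'H_j$, so that $Q_j=G_j'G_j$. The first constraint in (1) says that the block row $[W_a^j]_{a\in I_v}$ has spectral norm at most $\gamma_v$. This gives the first constraint in (13). The second constraint in (1) gives the second in (13).

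Conversely, take a feasible point and let $^+$ denote the pseudoinverse. Define

$$\boldsymbol\xi=1,\qquad G_j=Q_j^{1/2},\qquad H_j=G_j^+P_j'S_j,\qquad W_a^j=H_{j,a}G_{j-1}^+,$$

where $H_{j,a}$ is the $a$th column block of $H_j$. Then $H_jP_j=G_j^+Q_j=G_j$.

For $A=S_j^{1/2}P_j$, the matrix $A(A'A)^+A'$ is an orthogonal projection. Hence

$$H_j'H_j=S_j^{1/2}A(A'A)^+A'S_j^{1/2}\preceq S_j.$$

It follows that (13) remains true with $H_j'H_j$ in place of $S_j$ on the left. In particular, $H_{j,a}'H_{j,a}\preceq Q_{j-1}$, so $H_{j,a}$ vanishes on the kernel of $G_{j-1}$. Therefore $W_a^jG_{j-1}=H_{j,a}$, and these matrices satisfy (11).

It remains to verify (1). In the two inequalities for $H_j'H_j$, multiply on both sides by $I\otimes G_{j-1}^+$ and by $G_{j-1}^+$, respectively. Writing $K=[W_a^j]_{a\in I_v}$, we obtain

$$K'K\preceq\gamma_v^2I,\qquad\sum_{a\in I_v}(W_a^j)'W_a^j\preceq\gamma_v^2I.$$

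The first inequality is equivalent to $KK'\preceq\gamma_v^2I$. Thus both constraints in (1) hold. ■

*Proof of Theorem 2:* Compute a feasible point of (12)–(13) whose value $\hat\mu$ is within $1/h$ of the optimum, and return the chain given by Lemma 4. For any chain,

$$E\|G_d\mathbf y_d\|^2=\mathrm{tr}(Q_dP_d'C_dP_d),\qquad\mathrm{tr}\,Q_d\le1.$$

By (9) and Lemma 3, its score differs from its value in (12) by at most $1/h+2d\sqrt{3/h}$. Both claims now follow from Lemma 4, since $2/h+2d\sqrt{3/h}\le5d/\sqrt h\le\eta$. ■

For an empirical distribution on $m$ points, one may instead take $h=m$ and $\hat C_j=C_j$. The projections then discard nothing, so $\mu_d$ is exactly the value of a semidefinite program of size $\mathrm{poly}(n,m,d)$.

## Semi-supervised Regularizer Learning

In the joint model of Zhang et al. (2011), one code reconstructs an input and predicts its label. The input and label coordinates form separate views, and the loss is

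$$\ell((\hat{\mathbf x},\hat{\mathbf y});z)=\ell_u(\hat{\mathbf x};\mathbf x)+\lambda\,\ell_s(\hat{\mathbf y};\mathbf y),$$

with the second term omitted on unlabeled examples. An ordinary dictionary now consists of a basis together with a linear prediction model. The sparse version of their convex formulation reduces to vector quantization. Our method competes with the version that has a feature budget.

Allow any number of views, with arbitrary radii $\gamma_v>0$, and let $n$ be the total dimension. Suppose the loss is nonnegative and convex, has a $\kappa$-Lipschitz gradient, and satisfies $\ell(\mathbf 0;z)\le A$. Squared reconstruction error on bounded inputs together with logistic prediction error is one example. Put $\theta=(2A\kappa\sum_v\gamma_v^2)^{1/2}$.

**Proposition 4 (Joint training)** *Let $\mathcal D_l$ and $\mathcal D_u$ be distributions of labeled and unlabeled examples. Let $0<\beta\le\theta/2$, $0<\delta\le1$ and $0<\epsilon<1$. In time $\mathrm{poly}(n,\theta/\beta,(4k/\epsilon)^{1/\delta})$, one can learn a matrix dictionary $V$ of order $\mathrm{poly}(\theta/\beta,(4k/\epsilon)^{1/\delta})$ that satisfies every view constraint. With probability at least $0.99$, for every matrix dictionary $B$ of order at most $k$, the inequality*

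$$F_\beta(V;z)\le(\theta/\beta)^\delta F_\beta(B;z)$$

*holds with probability at least $1-\epsilon$ under each of $\mathcal D_l$ and $\mathcal D_u$.*

*Proof:* Divide the dictionaries and radii by $(\sum_v\gamma_v^2)^{1/2}$, and replace $\ell(\mathbf w;z)$ by $\ell(\sqrt{2A/\kappa}\,\mathbf w;z)/(2A)$. The new loss is admissible. After rescaling the codes, the original cost at penalty $\beta$ equals $2A$ times the new cost at penalty $\beta/\theta$. Apply Proposition 1 to the equal mixture of $\mathcal D_l$ and $\mathcal D_u$, with $\epsilon/2$ in place of $\epsilon$. ■

The exact subspace formulation of Zhang et al. (2011) uses the fact that a semidefinite program with two constraints has a rank-one solution. Lemma 4 accepts solutions of any rank, which is why further views cause no difficulty here.

When labels are scarce, $\mathcal D_l$ can be their empirical distribution, and that half of the guarantee is then in sample. Proposition 4 concerns the joint coding objective. It does not bound the error of labels predicted from inputs alone.

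## Lower Bounds

We now examine two features of Proposition 1: its use of matrices and its dependence on $\delta$. Throughout this section there is one view, the loss is squared error, and $\|\mathbf x\|=1$. If $\|V(\mathbf x)\|_{sp}\le\alpha$, then $\Phi=0$ is optimal in (2), so $F_\alpha(V;\mathbf x)=\frac12$.

**Comparison 1: Ordinary dictionaries** No ordinary dictionary of polynomial size can satisfy (5) in general, however it is computed.

**Proposition 5** *Let $q$ be sufficiently large, $n=q^2$ and $\beta=1/(10\sqrt q)$. There are a distribution and a matrix dictionary $B$ of order $q$ with $F_\beta(B;\mathbf x)\le\frac1{10}$ for every example. For this distribution, every ordinary dictionary $V$ with $N$ columns satisfies*

$$\Pr\big(F_{\beta^{3/2}}(V;\mathbf x)<\tfrac12\big)\le N\exp(-q^{1/4}/90).$$

*Proof:* Identify $\mathbb R^n$ with the $q\times q$ matrices. Let $\mathbf x=\mathbf u\mathbf w'$, where $\mathbf u,\mathbf w$ are independent and uniform on $\{\pm q^{-1/2}\}^q$. Take $B_{ij}=\mathbf e_i\mathbf e_j'/\sqrt q$, where $\mathbf e_i$ are the standard basis vectors. The code $\sqrt q\,\mathbf u\mathbf w'$ is exact and costs $1/10$.

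For a fixed atom $\mathbf b$, the inner product $\langle\mathbf b,\mathbf x\rangle$ is a quadratic polynomial in independent signs with $L_2$ norm at most $1/q$. Its $L_p$ norm is at most $(p-1)/q$ for $p\ge2$ (O'Donnell 2014, Theorem 9.21). Markov's inequality with $p=q\beta^{3/2}/e\ge q^{1/4}/90$ gives $\Pr(|\langle\mathbf b,\mathbf x\rangle|>\beta^{3/2})\le e^{-p}$. Take a union bound over the columns. ■

**Comparison 2: Statistical queries** A statistical query algorithm (Kearns 1998) requests expectations of functions with values in $[-1,1]$, and receives answers accurate to a given tolerance. Our algorithm can be run this way, because it needs the data only to estimate the entries of the matrices $C_j$. In this model the exponent $O(1/\delta)$ is optimal up to a constant factor. The proof hides a distribution with matching low moments, in the spirit of Diakonikolas, Kane, and Stewart (2017).

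**Theorem 3** *Fix an integer $D\ge8$ and put $\delta=1/(2D)$. For infinitely many $k$ there are $n\le k$ and $\beta\in[1/k,\frac12]$ with the following property. Let $K=k^{1/(120\delta)}$. Suppose an algorithm makes at most $K$ statistical queries of tolerance at least $1/K$, and returns a matrix dictionary $V$ of order at most $K$. Then there are a distribution and a valid oracle such that:*

*(a) Some ordinary dictionary $B$ with $k$ columns has $F_\beta(B;\mathbf x)\le\frac1{10}$ for every example.*

*(b) With probability at least $0.99$ over the algorithm, $F_{\beta^{1+\delta}}(V;\mathbf x)=\frac12$ on at least $99\%$ of the distribution.*

*Proof:* Let $g$ be a large power of two, and set

$$s=g^D,\qquad n=s(g+1),\qquad k=s^2+s,\qquad\beta=\frac1{20\sqrt s}.$$

Evaluate each polynomial of degree less than $D$ over $\mathbb F_g$ at all field elements, and apply a fixed nontrivial additive character. This gives a list of $s$ words in $\{\pm1\}^g$. By interpolation, any $D$ entries of a uniformly chosen word are independent uniform signs.

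Permute the $n$ coordinates uniformly at random, and divide them into $s$ blocks of length $g$ and $s$ leftover coordinates. Under the distribution $\mathcal D_j$, let $\sqrt n\,\mathbf x$ contain independent uniform words on the first $j$ blocks and independent uniform signs elsewhere. Write $E_j$ for its expectation. Note that $\mathcal D_0$ does not depend on the permutation.

The hard distribution is $\mathcal D_s$. Let the columns of $B$ be the $s^2$ normalized words on the blocks and the $s$ leftover coordinate vectors. Each example has an exact code of $\ell_1$ norm $(s\sqrt g+s)/\sqrt n\le2\sqrt s$. This proves (a).

Now fix a query $f$ and the positions of the first $j-1$ blocks. Averaging over their words leaves a function $\bar f$ of the remaining $P\ge s$ signs, with $|\bar f|\le1$. By $D$-wise independence, $|E_jf-E_{j-1}f|$ is at most the sum of the absolute Fourier coefficients of $\bar f$ on subsets of block $j$ of size greater than $D$.

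Any fixed $w$ positions within that block form a uniformly random $w$-subset of the $P$ coordinates. By Parseval's identity, the corresponding coefficient has expected absolute value at most $\binom Pw^{-1/2}$. Averaging over the permutation therefore gives

$$E\,|E_jf-E_{j-1}f|\le\sum_{w=D+1}^{g}\binom gw\binom Pw^{-1/2}\le\sum_{w>D}\Big(\frac g{\sqrt s}\Big)^w\le s^{-D/4}.$$

Here we used $\binom gw/\binom Pw\le(g/P)^w$, $\binom gw\le g^w$ and $2\le g\le s^{1/4}$. Summing over $j$ gives $E|E_sf-E_0f|\le s^{1-D/4}\le s^{-D/8}$.

Run the algorithm with the answers $E_0f$. Its queries and its output $V$ are then independent of the permutation. Put $\alpha=\beta^{1+\delta}$, and append the indicator of $\|V(\mathbf x)\|_{sp}\le\alpha$ as one more query. Since $K\le s^{D/20}$, the probability that some query has $|E_sf-E_0f|>1/K$ is at most

$$(K+1)Ks^{-D/8}\le2s^{-D/40}.$$

For large $g$, we can thus fix a permutation for which this probability, over the algorithm alone, is at most $0.01$. Let the oracle answer $E_0f$ whenever that answer is valid, and $E_sf$ otherwise.

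Finally, Lemma 1(c) gives

$$\Pr_{\mathcal D_0}\big(\|V(\mathbf x)\|_{sp}>\alpha\big)\le2Ke^{-n\alpha^2/2}.$$

This tends to zero because $n\alpha^2\ge400^{-1-\delta}\sqrt g$ and $K$ is polynomial in $g$. The appended query transfers the bound to $\mathcal D_s$ with error at most $1/K$. This proves (b). ■

## Conclusion

For smooth convex losses, normalized semidefinite regularizers can be learned from arbitrary data with a global bicriteria guarantee. The price is a polynomial increase in order and a reduction of the penalty from $\beta$ to $\beta^{1+\delta}$, and this trade-off is essentially optimal for statistical query algorithms. The method rests on an exact semidefinite description of feature generation with noncommuting matrices, which also accommodates any number of views.

Two questions are left open. The polynomial bounds are large, and we have not tested whether small values of $d$ and $h$ work well in practice. We also do not know whether, against ordinary competitors, sparsity $s^{1+\delta}$ can be achieved in polynomial time with an ordinary dictionary of polynomial size.

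## Appendix

### Accuracy of the convex subproblems

**Residuals** Let $\Phi$ minimize (2), with reconstruction $\hat{\mathbf x}$ and residual $\mathbf r$. For any code $\tilde\Phi$, put $\tilde{\mathbf x}=V[\tilde\Phi]$ and $\tilde{\mathbf r}=-\nabla\ell(\tilde{\mathbf x})$. A convex function with a 1-Lipschitz gradient satisfies

$$\ell(\tilde{\mathbf x})\ge\ell(\hat{\mathbf x})-\mathbf r'(\tilde{\mathbf x}-\hat{\mathbf x})+\tfrac12\|\tilde{\mathbf r}-\mathbf r\|^2$$

(Nesterov 2004, Theorem 2.1.5). Optimality gives $\|V(\mathbf r)\|_{sp}\le\alpha$ and $\mathbf r'\hat{\mathbf x}=\alpha\|\Phi\|_{tr}$. Hence the objective gap of $\tilde\Phi$ is at least $\frac12\|\tilde{\mathbf r}-\mathbf r\|^2$. In particular, the residual is unique.

If $V$ has order $N$, the smooth part of (2) has an $N$-Lipschitz gradient in the Frobenius norm, and $\|\Phi\|_F\le1/(2\alpha)$. After $t$ proximal gradient steps from zero, the gap is at most $N/(8\alpha^2t)$ (Beck and Teboulle 2009, Theorem 3.1). Polynomially many steps therefore determine $\mathbf r$ to within $1/(4dh)$. Projecting the approximation onto the unit ball preserves this accuracy.

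On the unit ball, the map $\mathbf r\mapsto\mathbf u_j\mathbf u_j'$ is $2d$-Lipschitz into the spectral norm. Approximate residuals thus change $\hat C_j$ by at most $1/(2h)$. Together with the sampling error of $1/(2h)$, this gives (9).

**The semidefinite program** The constraints (13) imply $\mathrm{tr}\,S_j\le\mathrm{tr}\,Q_{j-1}\le1$, so the feasible set is bounded. Put $\tau=\min_v\gamma_v^2/(2n)$. The point $S_j=\tau^jI$ has $Q_j=\tau^jI$, and satisfies every semidefinite constraint with slack at least $\tau^d$. The feasible set therefore contains a known ball of radius $\tau^d/\mathrm{poly}(n,h,d)$. The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) returns a feasible point within $1/h$ of the optimum in time polynomial in $n$, $h$, $d$ and $\log(1/\tau)$.
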